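# Stability of the delay model of an $N$-level atom with coherent feedback: a short proof and an exact criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the linear delay equation by which Ding and Zhang model an $N$-level atom in a cavity closed by a waveguide. Their main stability theorem states that a certain linear matrix inequality implies exponential stability, with or without detunings. We prove this theorem by evaluating one quadratic form at one vector. The evaluation shows that, for this model, the inequality is never satisfied, so the theorem is true but certifies no choice of parameters. We then give the criterion that takes its place. For any positive delay and loss rate, and any real couplings and detunings, the model is exponentially stable if and only if no eigenvector of the atom-cavity matrix is trapped, that is, returned in phase by the loop. The proof uses an energy identity and no theory of characteristic roots. We also give a short proof of the alternative between two-photon emission and oscillation for a resonant three-level atom with nonzero couplings, in the short-delay approximation.

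## I. Introduction

In coherent feedback, the field radiated by a quantum system is sent back to it without being measured. A basic realization consists of an atom in a cavity whose output returns through a waveguide after a round-trip time $\tau$. Such a loop can sustain Rabi oscillations [1], [2] and regulate the number of emitted photons [3]. For a resonant two-level atom, Kabuss *et al.* [2] used the Laplace transform to find the phase condition under which undamped oscillations occur. For spin chains, Finsterhölzl *et al.* [4] observed numerically that the number of trapping phases generically equals the number of sites.

On the control side, exponential estimates for delay systems are commonly derived from a Lyapunov-Krasovskii functional and a linear matrix inequality (LMI), as in Mondié and Kharitonov [5] and Xu *et al.* [6]. The basic inequality of this type is known to be restrictive. It forces stability to persist when the delayed term is multiplied by an arbitrary phase; see [7], [8] for this notion of stability and [9] for a recent characterization of the inequality.

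Ding and Zhang [10] brought the two subjects together for a ladder-type $N$-level atom. Their main stability theorem [10, Proposition 7], whose resonant case is [10, Proposition 6], is an LMI condition for exponential stability in the presence of detunings. Its proof follows the method of [5]: it constructs a functional, differentiates it along solutions, bounds the detuning terms, and integrates a differential inequality. We know of no earlier proof by a different route.

In this paper, we prove that theorem without examining any solution of the equation. The feedback loop is lossless, so one particular phase makes the delayed term cancel the damping exactly. The classical phase test, applied at that phase, shows that the LMI has no solution. This proves the theorem as stated, and it also shows that the theorem is vacuous. We therefore go on to determine exactly when the model is exponentially stable. All results concern the equations of [10] as given; we do not revisit their derivation from the Schrödinger equation.

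Section II states the model and proves the theorem. Section III establishes the exact criterion and treats three- and four-level atoms as examples. Section IV contains concluding remarks.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\dagger$ is the conjugate transpose.

## II. Coherent feedback control under the matrix inequality

### A. The control equation

Fix $N\ge2$, a loss rate $\kappa>0$, a delay $\tau>0$, and real couplings $\gamma_n$ and detunings $\delta_n$ for $1\le n\le N-1$. The feedback phase is $\psi=\Delta_0\tau$, where $\Delta_0$ is the cavity frequency. For $0\le j\le N-1$, let $X_j(t)$ be the amplitude of the state with the atom at level $N-1-j$, with $j$ photons in the cavity, and with an empty waveguide.

Let $J$ be the real symmetric $N\times N$ matrix whose entries vanish except for

$$
J_{j-1,j}=J_{j,j-1}=g_j=\sqrt j\,\gamma_{N-j},\qquad 1\le j\le N-1 .
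$$

Put $\theta_0=0$ and $\theta_j=\delta_{N-1}+\dots+\delta_{N-j}$, and define

$$
\Theta=\operatorname{diag}(\theta_0,\dots,\theta_{N-1}),\qquad \Pi=\operatorname{diag}(0,1,\dots,1).
$$

The control equation [10, Eqs. (31)–(34)] is

$$
\dot X(t)=A(t)X(t)+BX(t-\tau),\qquad X=\varphi\ \text{ on }[-\tau,0], \tag{1}
$$

where

$$
A(t)=i\,e^{-i\Theta t}Je^{i\Theta t}-\kappa\Pi,\qquad B=\kappa e^{i\psi}\Pi. \tag{2}
$$

The initially excited atom corresponds to $\varphi\equiv e_0=[1,0,\dots,0]^\top$. We allow any continuous $\varphi$ and write $|\varphi|_\tau=\max_{[-\tau,0]}\|\varphi\|$.

**Definition 1.** System (1) is *exponentially stable* if there are $\chi\ge1$ and $\alpha>0$ such that $\|X(t)\|\le\chi e^{-\alpha t}|\varphi|_\tau$ for all $\varphi$ and all $t\ge0$.

### B. The stability theorem and its proof

The theorem is stated in real coordinates. For a complex matrix $S$, its real form is

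$$
\tilde S=\operatorname{Re}S\otimes I_2+\operatorname{Im}S\otimes R,\qquad R=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
$$

Let $\tilde A_0=\tilde A(0)$ and $\Upsilon(t)=\tilde A(t)-\tilde A_0$. For real symmetric positive definite $2N\times 2N$ matrices $P,Q$ and a number $\beta>0$, set

$$
\mathcal L(t)=\begin{bmatrix}P\tilde A_0+\tilde A_0^\top P+Q+2\beta P&P\tilde B\\ \tilde B^\top P&-e^{-2\beta\tau}Q\end{bmatrix}
+2\lambda_{\max}(P)\,\|\Upsilon(t)\|\,I. \tag{3}
$$

**Proposition 1** ([10, Propositions 6 and 7]). *If there are $P,Q>0$ and $\beta>0$ with $\mathcal L(t)<0$ for all $t\ge0$, then (1) is exponentially stable, with*

$$
\alpha=\beta,\qquad \chi^2=\frac{\lambda_{\max}(P)+\tau\lambda_{\max}(Q)}{\lambda_{\min}(P)}. \tag{4}
$$

This is an immediate consequence of the following stronger statement.

**Proposition 2.** *For all parameters of the model, all $P,Q>0$, all $\beta>0$ and all $t$, the matrix $\mathcal L(t)$ has a positive eigenvalue.*

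*Proof.* By (2), $A(0)+e^{-i\psi}B=iJ$. Choose $v\neq0$ with $Jv=\lambda v$, where $\lambda$ is real. The vector $u=[1,-i]^\top$ satisfies $Ru=iu$, so $\tilde S(v\otimes u)=(Sv)\otimes u$ for every $S$. Hence $z=v\otimes u$ satisfies

$$
\tilde A_0z+e^{-i\psi}\tilde Bz=i\lambda z .
$$

Take $\xi=\begin{bmatrix}z\\ e^{-i\psi}z\end{bmatrix}$. Dropping the nonnegative last term of (3) gives

$$
\xi^\dagger\mathcal L(t)\xi\ \ge\ 2\operatorname{Re}\big(i\lambda\,z^\dagger Pz\big)+2\beta\,z^\dagger Pz+(1-e^{-2\beta\tau})\,z^\dagger Qz .
$$

The first term is zero and the other two are positive. Since $\mathcal L(t)$ is real symmetric, it has a positive eigenvalue. ∎

The hypothesis of Proposition 1 is therefore never met, and Proposition 1 is proved.

**Remark 1.** Equation (3) uses $\tilde A_0$, as does the proof in [10, Appendix B]. The statement in [10] can also be read with $\tilde A(t)$ in its place. Moreover, the real matrix displayed in [10] differs from the real form of (2) in the signs of some sine terms. All these versions coincide at $t=0$, where the inequality already fails, so the proof covers each of them.

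**Remark 2.** If $\tilde A_0$, $\tilde B$ and a continuous $\Upsilon(t)$ are arbitrary real matrices, unrelated to the atom, the inequality can be feasible. The estimate (4) then comes from the argument of [5], [10], which we condense here for completeness. For a real solution $x$, put

$$
p(t)=e^{2\beta t}x(t)^\top Px(t),\qquad q(t)=e^{2\beta t}x(t)^\top Qx(t),\qquad \eta=\begin{bmatrix}x(t)\\x(t-\tau)\end{bmatrix}.
$$

Since $x(t)^\top P\Upsilon(t) x(t)\le\lambda_{\max}(P)\|\Upsilon(t)\|\|\eta\|^2$, we have

$$
\dot p(t)+q(t)-q(t-\tau)\le e^{2\beta t}\,\eta^\top\mathcal L(t)\eta\le0 .
$$

Integration gives $p(t)\le p(0)+\int_{-\tau}^0q$, which yields (4). This remark is not used elsewhere in the paper.

## III. Coherent feedback control with arbitrary delay and detunings

The LMI fails because it would have to guarantee stability for every feedback phase at once. We now keep the phase and find the exact condition.

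### A. Exact stability criterion for the $N$-level system

Pass to the rotating frame $Y(t)=e^{i\Theta t}X(t)$, which preserves norms. Define the real symmetric matrix $H=J+\Theta$ and the diagonal unitary matrix $U=e^{i\psi}e^{i\Theta\tau}$. Then (1) becomes time-invariant:

$$
\dot Y(t)=iHY(t)-\kappa w(t),\qquad w(t)=\Pi\,[\,Y(t)-UY(t-\tau)\,]. \tag{5}
$$

Consider the energy

$$
E(t)=\|Y(t)\|^2+\kappa\int_{t-\tau}^t\|\Pi Y(s)\|^2\,ds .
$$

With $a=\Pi Y(t)$ and $b=U\Pi Y(t-\tau)$ we have $w=a-b$, and so

$$
\dot E=\kappa\big(-2\operatorname{Re}\,a^\dagger(a-b)+\|a\|^2-\|b\|^2\big)=-\kappa\|w\|^2. \tag{6}
$$

Energies of this form are standard for delayed damping; see, e.g., [11].

**Definition 2.** An eigenvector $v$ of $H$ with eigenvalue $\lambda$ is *trapped* if $U\Pi v=e^{i\lambda\tau}\Pi v$. Equivalently,

$$
\psi+(\theta_j-\lambda)\tau\in2\pi\mathbb Z\quad\text{for every } j\ge1 \text{ with } v_j\ne0. \tag{7}
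$$

**Proposition 3.** *For $\kappa,\tau>0$ and arbitrary real couplings and detunings, (1) is exponentially stable if and only if $H$ has no trapped eigenvector.*

The proof compares the damped motion with the undamped one, an idea due to Haraux [12].

*Proof.* If $v$ is trapped, then $Y(t)=e^{i\lambda t}v$ has $w=0$. It solves (5) and does not decay.

Now suppose that no eigenvector is trapped. Put $C=\Pi(I-Ue^{-iH\tau})$ and

$$
\nu(y)=\int_\tau^{2\tau}\|Ce^{iHt}y\|\,dt,\qquad y\in\mathbb C^N .
$$

This seminorm is a norm. Indeed, decompose $y=\sum_\lambda y_\lambda$ along the eigenspaces of $H$. If $\nu(y)=0$, then $\sum_\lambda e^{i\lambda t}Cy_\lambda$ vanishes on an interval, so every $Cy_\lambda=0$. A nonzero $y_\lambda$ would then be trapped, so $y=0$. Since all norms on $\mathbb C^N$ are equivalent, there is $m>0$ with $\|y\|\le m\,\nu(y)$ for all $y$.

Take any solution, and let $\varepsilon=\int_0^{2\tau}\|w\|\,dt$. Variation of constants in (5) gives

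$$
\|Y(t)-e^{iHt}Y(0)\|\le\kappa\varepsilon,\qquad 0\le t\le2\tau. \tag{8}
$$

Applying (8) at $t$ and at $t-\tau$, we get $\|w(t)-Ce^{iHt}Y(0)\|\le2\kappa\varepsilon$ for $\tau\le t\le2\tau$. Thus $\nu(Y(0))\le(1+2\kappa\tau)\varepsilon$. Using (8) once more,

$$
\|Y(t)\|\le D\varepsilon\quad\text{on }[0,2\tau],\qquad D=m(1+2\kappa\tau)+\kappa .
$$

The Cauchy-Schwarz inequality and (6) now give

$$
E(2\tau)\le(1+\kappa\tau)D^2\varepsilon^2\le K\,[\,E(0)-E(2\tau)\,],\qquad K=\frac{2\tau(1+\kappa\tau)D^2}{\kappa}.
$$

Hence $E(2\tau)\le\rho E(0)$, where $\rho=K/(1+K)<1$ does not depend on the solution. Because (5) is time-invariant and $E$ is nonincreasing,

$$
\|X(t)\|^2\le E(t)\le\rho^{\lfloor t/(2\tau)\rfloor}(1+\kappa\tau)\,|\varphi|_\tau^2 .
$$

This is exponential stability. ∎

When all transitions are coupled, the criterion leads to a test on the eigenvalues alone. It also decides the fate of the initially excited atom.

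**Proposition 4.** *Suppose that all $\gamma_n\neq0$.*

*(a) System (1) is exponentially stable if*

$$
\psi+(\theta_{N-1}-\lambda)\tau\notin2\pi\mathbb Z\quad\text{for every eigenvalue }\lambda\text{ of }H. \tag{9}
$$

*In particular, for fixed $\kappa,\tau,\gamma_n,\delta_n$, exponential stability fails for at most $N$ values of $\psi$ modulo $2\pi$.*

*(b) If all $\delta_n=0$, then (9) is also necessary.*

*(c) For any detunings, the solution with $\varphi\equiv e_0$ tends to zero if and only if (1) is exponentially stable.*

*Proof.* The matrix $H$ is tridiagonal with all $g_j\ne0$. If $Hv=\lambda v$ and an end component of $v$ vanishes, the rows of this equation force the other components to vanish one after another. Every eigenvector therefore has $v_0\ne0$ and $v_{N-1}\ne0$.

Taking $j=N-1$ in (7) proves (a). If all $\delta_n=0$, the conditions in (7) are the same for all $j$, which proves (b).

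For (c), one direction is immediate. For the other, suppose that (1) is not exponentially stable, and let $v$ be a trapped eigenvector with eigenvalue $\lambda$. Put $f(t)=e^{-i\lambda t}v^\dagger\Pi Y(t)$. Since $U$ is unitary, $v^\dagger\Pi U=e^{i\lambda\tau}v^\dagger\Pi$, and (5) gives

$$
\frac{d}{dt}\big[e^{-i\lambda t}v^\dagger Y(t)\big]=-\kappa\,[f(t)-f(t-\tau)] .
$$

Thus $e^{-i\lambda t}v^\dagger Y(t)+\kappa\int_{t-\tau}^tf$ is constant. For $\varphi\equiv e_0$ its value is $\overline{v_0}\ne0$, so $Y$ cannot tend to zero. ∎

**Remark 3.** For $N=2$ at resonance, (9) fails exactly when $e^{i(\Delta_0\pm\gamma_1)\tau}=1$ for one of the signs, which is the condition of [2]. The bound of $N$ exceptional phases parallels the count observed for spin chains in [4].

### B. Example: a three-level atom with a short delay

The same balance between loss and feedback gives a short proof of [10, Proposition 1]. That result concerns the resonant three-level equations [10, Eq. (9)], in which $g_1=\gamma_2$ and $g_2=\gamma_1$. It is derived in the short-delay approximation, which replaces each delayed amplitude by its current value and keeps the phase $\psi$. The equations then read

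$$
\dot X=MX,\qquad M=iJ-\kappa(1-e^{i\psi})\Pi,\qquad X(0)=e_0, \tag{10}
$$

$$
\partial_tZ(t,k)=M'Z(t,k)+i\,\overline{G_0}\sin(kL)\,e^{i(ck-\Delta_0)t}F(t),\qquad Z(0,k)=0. \tag{11}
$$

Here $Z(t,k)\in\mathbb C^2$ collects the amplitudes with one waveguide photon of mode $k\in\mathbb R$, and $F=[X_1,X_2]^\top$. The matrix $M'$ is the $2\times2$ version of $M$, with coupling $\gamma_1$ and loss rate $2\kappa$. The constants $G_0$, $2L$ and $c$ are the cavity-waveguide coupling, the length of the waveguide and the speed of the field.

The populations with no photon and with one photon in the waveguide are

$$
p_0(t)=\|X(t)\|^2,\qquad p_1(t)=\int\|Z(t,k)\|^2\,dk .
$$

**Proposition 5.** *Consider (10)–(11) with $\gamma_1\gamma_2\ne0$. If $\psi\notin2\pi\mathbb Z$, then $p_0$ and $p_1$ tend to zero exponentially. If $\psi\in2\pi\mathbb Z$, then $X$ is periodic and nonconstant, and $p_0\equiv1$.*

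In the terminology of [10], the waveguide eventually holds both photons in the first case. In the second case the atom oscillates in the cavity and the waveguide stays empty.

*Proof.* Let $\psi\notin2\pi\mathbb Z$. If $Mv=sv$ and $\|v\|=1$, then

$$
\operatorname{Re}s=\operatorname{Re}\,v^\dagger Mv=-\kappa(1-\cos\psi)\|\Pi v\|^2 .
$$

Since $g_1\ne0$, the vector $e_0$ is not an eigenvector of $M$. Hence $\Pi v\ne0$ and $\operatorname{Re}s<0$. The same argument applies to $M'$. There are thus $\mu,\sigma>0$ such that $\|e^{Mt}\|$ and $\|e^{M't}\|$ are at most $\mu e^{-\sigma t}$ for $t\ge0$, which settles $p_0$.

Solving (11) by variation of constants and applying Plancherel's identity in $k$, we obtain

$$
p_1(t)\le\frac{2\pi|G_0|^2}{c}\int_0^t\|e^{M'(t-r)}F(r)\|^2\,dr\le\frac{2\pi|G_0|^2}{c}\,\mu^4\,t\,e^{-2\sigma t}.
$$

If $\psi\in2\pi\mathbb Z$, then $X(t)=e^{iJt}e_0$ has norm one. It is periodic because the eigenvalues of $J$ are $0$ and $\pm\sqrt{\gamma_1^2+\gamma_2^2}$. It is nonconstant because $Je_0\ne0$. ∎

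**Remark 4.** The approximation can change the long-time behavior. Take the exact equation (1) at resonance, with $N$ even, all $\gamma_n\ne0$, $\psi\in2\pi\mathbb Z$ and $\tau\|J\|<2\pi$. Then $\det J=\pm(g_1g_3\cdots g_{N-1})^2\ne0$, so (9) holds and the system is exponentially stable. For these parameters, the undamped oscillation in [10, Proposition 5] comes from the step $\tau\approx0$ in its proof.

### C. Example: a four-level atom with detunings

Take $N=4$, $\Delta_0=50$, $\gamma_n=0.6$, and either all $\delta_n=0$ or all $\delta_n=1$, as in the four-level simulation of [10]. Choose $\psi=3\pi$, so that $\tau=0.06\pi$. Bounding $\|J\|$ by its largest row sum, we find that every eigenvalue $\lambda$ of $H$ satisfies

$$
|\theta_3-\lambda|\le\|\Theta-\theta_3I\|+\|J\|\le3+0.6(\sqrt2+\sqrt3)<5 .
$$

Hence $\psi+(\theta_3-\lambda)\tau$ lies in $(2.7\pi,3.3\pi)$, and (9) holds. Both systems are exponentially stable for every $\kappa>0$, although by Proposition 2 neither satisfies the LMI.

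## IV. Conclusion

We have proved the stability theorem of Ding and Zhang from the single identity $A(0)+e^{-i\psi}B=iJ$, which shows that its matrix inequality is infeasible for their model. Exponential stability of the model is instead equivalent to the absence of trapped eigenvectors of the $N\times N$ matrix $H$, for every positive delay and loss rate and all detunings. When all couplings are nonzero and the other parameters are fixed, this excludes at most $N$ feedback phases modulo $2\pi$.
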